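\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\mathrm{var}}
\newcommand{\diff}{\mathrm{d}}

\title{A short proof of the limit theorem for constrained $M$-estimation under convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brunel described the asymptotic distribution of an $M$-estimator with a convex loss and convex constraints as the image of a Gaussian vector under the directional derivative of a metric projection. We give a short, self-contained proof of this result. The usual argument shows that the rescaled empirical risk converges uniformly on compact sets, and then localizes its minimizer. We bypass both steps by adding two first order inequalities at one of finitely many deterministic points of the constraint set. The original statement omits an integrability condition that its proof uses, and we show by an example that it is false as printed. We prove it under a weaker condition of Lindeberg type, which is necessary, for non-degenerate, well-specified problems, if the result is to hold for all constraint sets.
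\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

Let $X_1,X_2,\ldots$ be independent random variables with common distribution $P$, and let $\phi(x,\theta)$ be a loss that is convex in $\theta\in\R^d$. The population risk and the empirical risk are
$$\Phi(\theta)=\E[\phi(X_1,\theta)] \quad\mbox{and}\quad \Phi_n(\theta)=\frac1n\sum_{i=1}^n\phi(X_i,\theta).$$
Write $\theta^*$ and $\hat\theta_n$ for their minimizers on a closed, convex set $\Theta$. The main theorem of Brunel \cite[Theorem 7]{brunel} gives the limit in distribution of $\sqrt n(\hat\theta_n-\theta^*)$. It allows the loss to be non-differentiable, $\theta^*$ to lie on the boundary of $\Theta$, and $\nabla\Phi(\theta^*)$ to be non-zero.

Our purpose is to prove this theorem by a more direct route. After rescaling, the estimator minimizes $f(t)-y^\top t$ on a convex set, where $f(t)$ is close to $\|t\|^2/2$ at any given point. One has to show that the minimizer is close to the projection of $y$ on that set. The obstacle is that both points are random, so pointwise information on $f$ does not apply to them. We show that it is enough to know one subgradient of $f$ at each projected point of a fixed, finite net. We never need to estimate $f$ at the minimizer or between the points of the net.

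The statement in \cite{brunel} needs one correction. It assumes that the subgradient of the loss is square-integrable at $\theta^*$ only, whereas its proof also uses second moments at other points. Without some further assumption, the conclusion is false: In Example~\ref{ex:counter}, all the printed hypotheses hold and $\sqrt n|\hat\theta_n-\theta^*|\to\infty$ in probability. Theorem~\ref{thm:main} therefore has one more hypothesis, which is weaker than the one used in the proof in \cite{brunel}. The other hypotheses and the conclusion are unchanged.

\subsection{Related works}

Without constraints, asymptotic normality under convexity is due to Haberman \cite{haberman} and Niemiro \cite{niemiro}. The simplest proof that we know is that of Hjort and Pollard \cite{hjort}, see also \cite{pollard}. It combines the convexity lemma, which upgrades pointwise convergence of random convex functions to locally uniform convergence, with a lemma on the nearness of minimizers. The convexity lemma is obtained either from \cite[Theorem 10.8]{rockafellar} and a diagonal extraction, or by bounding the functions from above and below between the points of a grid \cite{pollard}. The proof in \cite{brunel} carries this scheme over to the constrained case. It also uses a continuity property of subgradients and Skorohod's representation theorem. The proof below uses none of these results.

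Constrained problems have also been treated through epi-convergence \cite{geyer} and through the sensitivity analysis of generalized equations and stochastic programs \cite{king,shapiro}. For coordinatewise constraints, the recent work \cite{lee} takes the approximation of $\hat\theta_n$ by the minimizer of a quadratic function as its starting point, and makes the limit explicit.

Several of our ingredients are borrowed. Lemma~\ref{lem:key} is a quantitative form of Minty's device for monotone operators \cite{minty}, which consists of testing an inequality at a point shifted in the direction of the error. Monotonicity is a classical tool for linearizing estimating equations, see \cite{brown,ritov}. Lemma~\ref{lem:subgrad} is an easy case of the principle that subgradients of converging convex functions converge \cite[Theorem 24.5]{rockafellar}. Lemma~\ref{lem:moment} adapts the monotone convergence argument of \cite{niemiro,brunel}, and the remainder $R$ below is that of \cite{hjort}. Our contribution to the proof is to apply Minty's device at the projections of a net, which removes the need for uniform convergence.

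\subsection{Outline}

Section~\ref{sec:lemmas} contains three short lemmas. The theorem is stated, discussed and proved in Section~\ref{sec:main}, and extended to $U$-estimators in Section~\ref{sec:U}. The appendix, which the proof does not use, deals with the necessity of the additional hypothesis.

\subsection{Notation and standard definitions/assumptions}

\begin{enumerate}
\item The setting is that of \cite{brunel}. The $X_i$'s take values in a measurable space $E$. The set $\Theta_0\subseteq\R^d$ is open and convex, and $\Theta\subseteq\Theta_0$ is closed and convex. The loss $\phi:E\times\Theta_0\to\R$ is convex in $\theta$, and $\phi(\cdot,\theta)\in L^1(P)$ for each $\theta\in\Theta_0$. The function $\Phi$ has a unique minimizer $\theta^*$ on $\Theta$.

\item We are given random variables $\hat\theta_n\in\Theta$ that minimize $\Phi_n$ on $\Theta$ with probability tending to $1$. This includes the sequences of \cite{brunel}, which are almost surely minimizers for all large $n$.

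\item A vector $u$ is a subgradient of $f$ at $t$ if $f(t')\geq f(t)+u^\top(t'-t)$ for all $t'$ in the domain of $f$. We are given subgradients $g(x,\theta)$ of $\phi(x,\cdot)$ at $\theta$, measurable in $x$, and we set
$$R(x,h)=\phi(x,\theta^*+h)-\phi(x,\theta^*)-h^\top g(x,\theta^*).$$
This remainder is non-negative, convex in $h$, and zero at $h=0$.

\item From twice differentiability of $\Phi$ at $\theta^*$, we only use the second order Taylor expansion at that point, with error $o(\|h\|^2)$.

\item For a non-empty, closed, convex set $G$ and a symmetric, positive definite matrix $S$, $\pi_G^S$ is the projection on $G$ for the norm $(t^\top St)^{1/2}$, and $\pi_G=\pi_G^{I_d}$. We use two textbook facts: $\pi_G$ is $1$-Lipschitz, and $\pi_G(x)$ is the only $p\in G$ such that
\begin{equation}\label{eq:proj}
(x-p)^\top(t-p)\leq0,\quad\forall t\in G.
\end{equation}

\item Directional derivatives are written $\diff^+F(x;z)=\lim_{\varepsilon\downarrow0}(F(x+\varepsilon z)-F(x))/\varepsilon$.

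\item $B(x,r)$ is the closed Euclidean ball, and $\mathcal V=\{\pm e_1,\ldots,\pm e_d\}$ is the set of signed canonical basis vectors. A set $N\subseteq\R^d$ is a $\delta$-net of $A$ if each point of $A$ is within distance $\delta$ of a point of $N$. We do not require that $N\subseteq A$.
\end{enumerate}

\section{Key lemmas about convex functions}\label{sec:lemmas}

\subsection{On the distance from a minimizer to a projection}

The first lemma is deterministic and carries the main idea.

\begin{lemma}\label{lem:key}
Let $G\subseteq\R^d$ be non-empty, closed and convex, and let $f:G\to\R$ have a subgradient $u(t)$ at each $t\in G$. Let $y\in\R^d$, $\delta>0$, and let $N$ be a $\delta$-net of $B(y,3\delta)$. Assume that $\|u(p)-p\|\leq\delta$ for all $p\in\pi_G(N)$. Then, every minimizer $\hat t$ of $f(t)-y^\top t$ on $G$ satisfies
$$\|\hat t-\pi_G(y)\|\leq20\delta.$$
\end{lemma}

\begin{proof}
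Write $\hat t-\pi_G(y)=rw$ with $r\geq0$ and $\|w\|=1$. Pick $x\in N$ within $\delta$ of $y+3\delta w$ and let $p=\pi_G(x)$. Minimality of $\hat t$ and \eqref{eq:proj} give, respectively,
$$(u(p)-y)^\top(\hat t-p)\leq0\quad\mbox{and}\quad(x-p)^\top(\hat t-p)\leq0.$$
Their sum reads $v^\top(\hat t-p)\leq0$, where $v=(x-y)+(u(p)-p)$. Since $\|v-3\delta w\|\leq2\delta$, we have $v^\top w\geq\delta$ and $\|v\|\leq5\delta$. Therefore,
\[
\delta r\leq v^\top(\hat t-\pi_G(y))\leq v^\top(p-\pi_G(y))\leq\|v\|\,\|x-y\|\leq5\delta\cdot4\delta. \qedhere
\]
\end{proof}

\subsection{On random convex functions at deterministic points}

The second lemma will supply the hypothesis of the first.

\begin{lemma}\label{lem:subgrad}
Let $f_1,f_2,\ldots$ be random convex functions whose (deterministic) domains eventually contain any bounded subset of $\R^d$, and let $u_n(t)$ be a measurable subgradient of $f_n$ at $t$. Assume that $f_n(t_n)=\|t_n\|^2/2+o_\PP(1)$ for every bounded, deterministic sequence $(t_n)$. Then, $u_n(t_n)=t_n+o_\PP(1)$ for every such sequence.
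\end{lemma}

\begin{proof}
For fixed $s>0$ and $e\in\mathcal V$,
$$e^\top(u_n(t_n)-t_n)\leq\frac{f_n(t_n+se)-f_n(t_n)}{s}-e^\top t_n=\frac s2+o_\PP(1).$$
Maximizing over $e\in\mathcal V$ gives $\|u_n(t_n)-t_n\|_\infty\leq s/2+o_\PP(1)$, and $s$ is arbitrary.
\end{proof}

The last lemma only serves to deduce our integrability hypothesis from the usual one.

\begin{lemma}\label{lem:moment}
Assume that $\E[R(X_1,h)]=o(\|h\|)$ as $h\to0$ and that $R(\cdot,h)\in L^2(P)$ for all small enough $h$. Then, $\E[R(X_1,h)^2]=o(\|h\|^2)$.
\end{lemma}

\begin{proof}
Let $e\in\mathcal V$. As $s\downarrow0$, the non-negative ratio $R(X_1,se)/s$ decreases, by convexity, and its mean tends to $0$. So it tends to $0$ almost surely, and in $L^2$ by dominated convergence. Finally, any small $h$ is a convex combination of the points $\|h\|_1e$, $e\in\mathcal V$, so that
\begin{equation}\label{eq:axes}
0\leq R(x,h)\leq\max_{e\in\mathcal V}R(x,\|h\|_1e),
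\end{equation}
and the claim follows.
\end{proof}

\section{Asymptotic distribution}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that:
\begin{itemize}
\item[(i)] $\Phi$ is twice differentiable at $\theta^*$, with positive definite Hessian $S$;
\item[(ii)] $g(X_1,\theta^*)$ is square-integrable, with covariance matrix $B$;
\item[(iii)] $\Pi(z):=\diff^+\pi^S_{\Theta-\theta^*}(-S^{-1}\nabla\Phi(\theta^*);z)$ exists for all $z\in\R^d$;
\item[(iv)] $\E[\min(R(X_1,h),R(X_1,h)^2)]=o(\|h\|^2)$ as $h\to0$.
\end{itemize}
Then, with $Z\sim\mathcal N_d(0,S^{-1}BS^{-1})$,
\begin{equation}\label{eq:limit}
\sqrt n(\hat\theta_n-\theta^*)\xrightarrow[n\to\infty]{}\Pi(Z)\quad\mbox{in distribution.}
\end{equation}
Under (i) and (ii), hypothesis (iv) holds whenever $R(\cdot,h)\in L^2(P)$ for all small enough $h$.
\end{theorem}

\begin{remark}[on the assumptions]
Hypotheses (i)--(iii) are those printed in \cite[Theorem 7]{brunel}. The proof given there also uses, in its second appeal to monotone convergence, square-integrability of
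$$Y_1=t^\top\big(g(X_1,\theta^*+t)-g(X_1,\theta^*)\big).$$
Since $0\leq R(X_1,t)\leq Y_1$, Theorem~\ref{thm:main} covers every case to which that proof applies. In particular, (iv) can be dropped if $g(\cdot,\theta)\in L^2(P)$ for all $\theta$ near $\theta^*$, or if $\phi(\cdot,\theta)\in L^2(P)$ for all $\theta$ near $\theta^*$. Hypothesis (iv) is strictly weaker. For least squares with covariate $x$, the remainder is $(x^\top h)^2/2$, and (iv) holds by dominated convergence as soon as the covariate has two moments, whereas square-integrability of $R$ requires four.
\end{remark}

\begin{remark}[on the conclusion]
Hypothesis (iii) only enters at the end of the proof. Without it, we still obtain the expansion
$$\hat\theta_n=\pi_\Theta^S\Big(\theta^*-\frac1n\sum_{i=1}^nS^{-1}g(X_i,\theta^*)\Big)+o_\PP(n^{-1/2}).$$
\end{remark}

\begin{example}[Hypotheses (i)--(iii) are not sufficient]\label{ex:counter}
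Let $\Theta_0=\R$, $\Theta=[-1,1]$ and $X_i=(\xi_i,V_i)$, where $\xi_i$ is standard Gaussian and $V_i$ has density $3v^2$ on $(0,1)$. Consider the convex loss
$$\phi((\xi,v),\theta)=-\xi\theta+\frac{(|\theta|-v)_+}{3v^2}.$$
It is integrable for every $\theta\in\R$, and $\Phi(\theta)=\int_0^1(|\theta|-v)_+\,\diff v$ equals $\theta^2/2$ on $\Theta$. Hence, $\theta^*=0$ and (i) holds with $S=1$. Since $g(X_1,0)=-\xi_1$, (ii) holds with $B=1$. Since $0$ is interior to $\Theta$, (iii) holds with $\Pi(z)=z$. Thus, \eqref{eq:limit} would say that $\sqrt n\hat\theta_n$ is asymptotically standard Gaussian.

Let $m_n=\min_{i\leq n}V_i$. On $(-m_n,m_n)$, the function $\Phi_n$ is linear, with slope $-n^{-1}\sum_i\xi_i\neq0$ almost surely. So every minimizer has absolute value at least $m_n$. For all $M>0$,
$$\PP(\sqrt n\,m_n\leq M)\leq n(M/\sqrt n)^3\xrightarrow[n\to\infty]{}0,$$
and therefore $\sqrt n|\hat\theta_n|\to\infty$ in probability. Here, the curvature of $\Phi$ at scale $n^{-1/2}$ comes from observations that are too rare to appear in the sample. This is what (iv) rules out.
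\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $S^{1/2}(\theta-\theta^*)$ as the new parameter replaces $g$ with $S^{-1/2}g$ and $\pi^S$ with the Euclidean projection. So we may assume that $\theta^*=0$ and $S=I_d$. Let $a=\nabla\Phi(0)$. By (i),
$$0\leq\E[R(X_1,h)]=h^\top(a-\E[g(X_1,0)])+\|h\|^2/2+o(\|h\|^2).$$
The linear term must vanish, that is,
\begin{equation}\label{eq:mean}
\E[g(X_1,0)]=a\quad\mbox{and}\quad\E[R(X_1,h)]=\|h\|^2/2+o(\|h\|^2).
\end{equation}
With Lemma~\ref{lem:moment}, this proves the last sentence of the theorem. Now, for $t\in\sqrt n\,\Theta_0$, set
$$f_n(t)=\sum_{i=1}^nR(X_i,t/\sqrt n),\qquad u_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_i,t/\sqrt n)-g(X_i,0)\big),$$
so that $u_n(t)$ is a subgradient of $f_n$ at $t$. Let $Z_n=n^{-1/2}\sum_{i=1}^n(a-g(X_i,0))$, which converges in distribution to $Z$ by the central limit theorem. With probability tending to $1$, $\hat t_n:=\sqrt n\hat\theta_n$ minimizes, on $T_n:=\sqrt n\,\Theta$, the function
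$$n\big(\Phi_n(t/\sqrt n)-\Phi_n(0)\big)=f_n(t)-(Z_n-\sqrt na)^\top t.$$
We will compare $\hat t_n$ with $p_n(Z_n)$, where $p_n$ is the deterministic, $1$-Lipschitz map
$$p_n(z)=\pi_{T_n}(z-\sqrt na)=\sqrt n\,\pi_\Theta(-a+z/\sqrt n).$$
Since $0$ minimizes $\Phi$ on $\Theta$, we have $a^\top\theta\geq0$ for all $\theta\in\Theta$, so $\pi_\Theta(-a)=0$ by \eqref{eq:proj}. Hence, $\|p_n(z)\|\leq\|z\|$.

\medskip\noindent\underline{Behavior at deterministic points}.
Let $(t_n)$ be bounded and deterministic, and let $W_n=R(X_1,t_n/\sqrt n)$. By (iv), $\eta_n:=n\E[\min(W_n,W_n^2)]\to0$. Split each term of $f_n(t_n)$ according to whether it exceeds $1$. The sum of the small terms has variance at most $\eta_n$, and the sum of the large terms has mean at most $\eta_n$. Thus,
$$\E\big|f_n(t_n)-\E[f_n(t_n)]\big|\leq\sqrt{\eta_n}+2\eta_n\xrightarrow[n\to\infty]{}0.$$
By \eqref{eq:mean}, $\E[f_n(t_n)]=\|t_n\|^2/2+o(1)$. So Lemma~\ref{lem:subgrad} applies and gives, for each fixed $z\in\R^d$,
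\begin{equation}\label{eq:pointwise}
u_n(p_n(z))-p_n(z)=o_\PP(1).
\end{equation}

\medskip\noindent\underline{Comparison of $\hat t_n$ with $p_n(Z_n)$}.
Fix $\delta,M>0$ and a finite $\delta$-net $N$ of $B(0,M+3\delta)$. When $\|Z_n\|\leq M$, the set $N-\sqrt na$ is a $\delta$-net of $B(Z_n-\sqrt na,3\delta)$, and its projection on $T_n$ is $p_n(N)$. By Lemma~\ref{lem:key},
$$\PP\big(\|\hat t_n-p_n(Z_n)\|>20\delta\big)\leq\PP(\|Z_n\|>M)+\sum_{z\in N}\PP\big(\|u_n(p_n(z))-p_n(z)\|>\delta\big)+o(1).$$
The sum tends to $0$ by \eqref{eq:pointwise}, and $(Z_n)$ is tight. Letting $n\to\infty$ and then $M\to\infty$ shows that $\hat t_n=p_n(Z_n)+o_\PP(1)$.

\medskip\noindent\underline{Conclusion}.
By (iii), $p_n\to\Pi$ pointwise, so $\Pi$ is also $1$-Lipschitz. With the same net, when $\|Z_n\|\leq M$,
$$\|p_n(Z_n)-\Pi(Z_n)\|\leq2\delta+\max_{z\in N}\|p_n(z)-\Pi(z)\|=2\delta+o(1).$$
Hence, $\hat t_n=\Pi(Z_n)+o_\PP(1)$, and \eqref{eq:limit} follows from the continuity of $\Pi$ and Slutsky's theorem.
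\end{proof}

\section{Extension: Convex $U$-estimation}\label{sec:U}

The same proof applies to the $U$-estimators of \cite[Section 5]{brunel}. Let $\phi:E^k\times\Theta_0\to\R$ be symmetric in its first $k$ arguments, and let $\Phi_n$ be its average over all subsamples of size $k$. Assume (i), (iii), and that $g(\cdot,\theta)\in L^2(P^{\otimes k})$ for all $\theta$ near $\theta^*$. In the definitions of $f_n$, $u_n$ and $Z_n$, replace each sum with $n$ times the corresponding average over subsamples.

We use two results of Hoeffding \cite{hoeffding} on a $U$-statistic with symmetric, square-integrable kernel $H=H(X_1,\ldots,X_k)$. If $H$ is real-valued, the variance of the statistic is at most $(k/n)\E[H^2]$. If $H$ is vector-valued, the statistic, centered and multiplied by $\sqrt n$, is asymptotically Gaussian with covariance $k^2\var(\E[H|X_1])$.

The first result and Lemma~\ref{lem:moment} give $\var(f_n(t_n))\leq kn\E[R(X_1,\ldots,X_k,t_n/\sqrt n)^2]\to0$. The second shows that $Z_n$ converges in distribution to $kZ$, where now $B=\var(\E[g(X_1,\ldots,X_k,\theta^*)|X_1])$. Independence was not used anywhere else. Hence, $\sqrt n(\hat\theta_n-\theta^*)$ converges in distribution to $\Pi(kZ)=k\Pi(Z)$.

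\section{Conclusion and future directions}

The limit theorem for constrained, convex $M$-estimators follows from a weak law of large numbers at deterministic points, the central limit theorem and Lemma~\ref{lem:key}. That lemma is non-asymptotic, and its constant depends neither on the dimension nor on the constraint set. Under stronger moment assumptions, it could be combined with concentration inequalities to bound $\hat t_n-p_n(Z_n)$ for finite samples. We have not pursued this.

\begin{thebibliography}{99}

\bibitem{brown} B.~M. Brown. Multiparameter linearization theorems. \emph{J. Roy. Statist. Soc. Ser. B}, 47:323--331, 1985.

\bibitem{brunel} V.-E. Brunel. Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612, 2025.

\bibitem{geyer} C.~J. Geyer. On the asymptotics of constrained $M$-estimation. \emph{Ann. Statist.}, 22:1993--2010, 1994.

\bibitem{haberman} S.~J. Haberman. Concavity and estimation. \emph{Ann. Statist.}, 17:1631--1661, 1989.

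\bibitem{hjort} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

\bibitem{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{king} A.~J. King and R.~T. Rockafellar. Asymptotic theory for solutions in statistical estimation and stochastic programming. \emph{Math. Oper. Res.}, 18:148--162, 1993.

\bibitem{lee} J.~Lee, A.~Bhattacharya and S.~Subba Rao. Statistical inference for boundary constrained parameters. arXiv:2610.33321, 2026.

\bibitem{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{niemiro} W.~Niemiro. Asymptotics for $M$-estimators defined by convex minimization. \emph{Ann. Statist.}, 20:1514--1533, 1992.

\bibitem{pollard} D.~Pollard. Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory}, 7:186--199, 1991.

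\bibitem{ritov} Y.~Ritov. Tightness of monotone random fields. \emph{J. Roy. Statist. Soc. Ser. B}, 49:331--333, 1987.

\bibitem{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{shapiro} A.~Shapiro. Asymptotic behavior of optimal solutions in stochastic programming. \emph{Math. Oper. Res.}, 18:829--845, 1993.

\end{thebibliography}

\appendix

\section{On the necessity of hypothesis (iv)}

Hypothesis (iv) is not needed for every single constraint set, as $\Theta=\{\theta^*\}$ shows. However, in the well-specified, non-degenerate case, no weaker condition on the loss makes the theorem true for all constraint sets.

\begin{proposition}
Assume (i) and (ii), with $\nabla\Phi(\theta^*)=0$ and $B$ positive definite. If \eqref{eq:limit} holds whenever $\Theta\subseteq\Theta_0$ is a segment with endpoint $\theta^*$, then (iv) holds.
\end{proposition}

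For such a segment, (iii) is automatic, because $\pi^S_{\Theta-\theta^*}$ coincides near $0$ with the projection on a half-line, which is positively homogeneous.

\begin{proof}
By \eqref{eq:axes}, it is enough to prove (iv) along each ray $\{se:s>0\}$, $e\in\mathcal V$. Restricting the loss to the corresponding line and rescaling, we may assume that $d=1$, $\theta^*=0$, $S=1$, $B>0$ and $\Theta=[0,r]$. In the notation of the proof of Theorem~\ref{thm:main}, the hypothesis is that $\hat t_n$ converges in distribution to $\max(Z,0)$.

Let $U_n=u_n(1)$. The pair $(Z_n,U_n)$ is a sum of $n$ independent copies of $(\alpha_n,\beta_n)$, where
$$\alpha_n=-\frac{g(X_1,0)}{\sqrt n},\qquad\beta_n=\frac{g(X_1,1/\sqrt n)-g(X_1,0)}{\sqrt n}\geq R(X_1,1/\sqrt n)\geq0.$$
Take expectations in $U_n\leq(f_n(1+s)-f_n(1))/s$, use \eqref{eq:mean}, and let $n\to\infty$ and then $s\downarrow0$. This gives
\begin{equation}\label{eq:upper}
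\limsup_{n\to\infty}n\E[\beta_n]\leq1.
\end{equation}
In particular, $(Z_n,U_n)$ is tight. Let $(Z,U)$ be its limit in distribution along any convergent subsequence. Then, $U\geq0$ and $\E[U]\leq1$.

\medskip\noindent\underline{$Z$ and $U$ are independent}.
Fix $\lambda,\mu\in\R$ and let $A_n=e^{i\lambda\alpha_n}-1$ and $C_n=e^{i\mu\beta_n}-1$. At $(\lambda,\mu)$, the characteristic function of $(Z_n,U_n)$ differs from the product of those of $Z_n$ and $U_n$ by at most $n|\E[A_nC_n]-\E[A_n]\E[C_n]|$. We have $|A_n|\leq|\lambda\alpha_n|$ and $|C_n|\leq\min(2,|\mu|\beta_n)$, so $n\E|A_n|\,\E|C_n|\to0$ by \eqref{eq:upper}. Let $D_n$ be the event $\{|g(X_1,0)|>n^{1/4}\}$. Bounding $|A_n|$ by $|\lambda|n^{-1/4}$ outside $D_n$, and using the Cauchy--Schwarz inequality on $D_n$, we get
$$n\E|A_nC_n|\leq|\lambda\mu|n^{-1/4}\,n\E[\beta_n]+|\lambda|\,\E[g(X_1,0)^2\mathbf 1_{D_n}]^{1/2}\big(2|\mu|\,n\E[\beta_n]\big)^{1/2}\xrightarrow[n\to\infty]{}0.$$

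\medskip\noindent\underline{$U=1$ almost surely}.
For large $n$, $1\in T_n$, so minimality of $\hat t_n$ gives $(U_n-Z_n)(\hat t_n-1)\leq0$. Hence, $\PP(Z_n>U_n)\leq\PP(\hat t_n\geq1)+o(1)$, and the portmanteau theorem yields $\PP(Z>U)\leq\PP(Z\geq1)$. The function $Q(u)=\PP(Z>u)$ is strictly decreasing and strictly convex on $[0,\infty)$. By Jensen's inequality and independence,
$$Q(1)\leq Q(\E[U])\leq\E[Q(U)]=\PP(Z>U)\leq Q(1).$$
All these are equalities, which forces $U=1$ almost surely.

\medskip\noindent\underline{Conclusion}.
The subsequence was arbitrary, so $U_n\to1$ in probability. Thus, $\E[e^{-\beta_n}]^n=\E[e^{-U_n}]\to e^{-1}$, that is, $n\E[1-e^{-\beta_n}]\to1$. By \eqref{eq:upper}, the non-negative quantity $n\E[\beta_n-1+e^{-\beta_n}]$ tends to $0$. Since $b-1+e^{-b}\geq\min(b,b^2)/3$ for all $b\geq0$, and $\beta_n\geq R(X_1,1/\sqrt n)$, this proves (iv) along $h=1/\sqrt n$. It extends to all $h\downarrow0$ because $R(x,h)$ is non-decreasing in $h\geq0$.
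\end{proof}

\end{document}
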